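# Beyond the Limits of Sparse Autoencoders: Gradient Descent from Random Initialization Recovers Every Superposed Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are trained in the hope that their latents will match the features a network stores in superposition. Existing recovery theory studies minimizers of the loss, starts training near the answer, or modifies training so that the latents do not interact. We give an end-to-end analysis of gradient descent on the reconstruction and $\ell_1$ loss of a tied, thresholded ReLU SAE. The data are superpositions of polynomially many independent, incoherent features in dimension $d$, with up to $d^{1/4-\epsilon}$ active at once. The features may have widely different frequencies. We prove that training from small random initialization, with a scheduled penalty, recovers **every** feature, and that **every** latent of non-negligible norm is monosemantic. The width, sample size and number of steps are polynomial. In contrast, if the penalty is on from the first step, the same SAE recovers no feature at any polynomial width. The proof identifies a mechanism: latents first memorize a few examples, then switch to the feature these examples share, and the penalty keeps all mixtures of features negligible.

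## 1 Introduction

According to the superposition hypothesis, a neural network represents more features than it has dimensions by assigning them nearly orthogonal directions (Elhage et al., 2022). SAEs are the main tool for extracting these directions (Bricken et al., 2023; Cunningham et al., 2023).

Cui et al. (2025) asked when an SAE returns the true features. They studied tied SAEs without a threshold, obtained recovery in the limit where essentially one feature is active at a time, and illustrated feature shrinking and vanishing outside that limit. Later work describes optimal or nearly optimal dictionaries more generally (Tang et al., 2025; Dorrell, 2026; Peng et al., 2026).

These results do not say what training finds. The loss is nonconvex, and trained SAEs can reconstruct synthetic data almost perfectly while missing nearly all of its features (Plascencia, 2026). We therefore ask:

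*Does gradient descent on the SAE loss, started at random, recover the ground truth features?*

We prove that it does, for many simultaneously active features, when the penalty is suitably scheduled. Our contributions are the following.

- We show that with small random initialization and a penalty present from the start, no latent approaches any feature, at any polynomial width (Theorem 1).
- We prove that after a penalty-free warm-up, gradient descent recovers all features with polynomial resources and leaves no spurious latent (Theorem 2). To our knowledge, this is the first such guarantee for an SAE trained on its full loss from random initialization.
- We separate the argument into feature discovery during warm-up (Theorem 3) and feature selection under the penalty (Theorem 4). Selection holds at every width $n_m\ge n$ and for arbitrary directions of the surplus latents.

## 2 Related Works

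### 2.1 Superposition and Identifiability

Garg et al. (2026) bound how many superposed features can be read out linearly. Tang et al. (2025) extend the framework of Cui et al. (2025) and exhibit spurious partial minima. Dorrell (2026) studies the structure that optimality imposes on sparse dictionaries. Peng et al. (2026) prove that near-optimal dictionaries of the correct sparsity contain the most prevalent features, and also treat hierarchies. These results concern the objective and do not show that training reaches a good solution.

### 2.2 Training Dynamics

The closest work is Chen et al. (2025), who prove recovery for a tied SAE from random initialization. They analyze a modified algorithm with fixed bias and vanishing output scale. The latents then decouple, and the network is not trained to reconstruct its input. Their theorem concerns Gaussian feature directions and a bounded number of active features. We follow the coupled dynamics until the output has the size of the input, for every dictionary satisfying deterministic conditions and for polynomially many active features. They allow some dependence between features, which we do not.

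Rangamani et al. (2018) and Nguyen et al. (2019) analyze autoencoders near the true dictionary. Dedicated dictionary learning algorithms tolerate more active features than our theorem does (Arora et al., 2014, 2015; Barak et al., 2015). They rely on clustering, spectral initialization or semidefinite programming.

We use several earlier ideas. Directions align before norms grow under small initialization (Maennel et al., 2018). Favorably initialized neurons drive supervised feature learning on sparse coding data (Allen-Zhu and Li, 2021). Samples that share a feature reveal it (Arora et al., 2014); here gradient descent exploits this by itself. Penalty warm-up and the norm-weighted $\ell_1$ penalty come from SAE practice (Conerly et al., 2024). Decreasing an $\ell_1$ penalty in stages is the continuation method (Hale et al., 2008).

## 3 Preliminaries & Mathematical Formulations

**Notations.** There are $n$ features. The input dimension is $d=n_p$ and the SAE width is $m=n_m$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\hat{\mathbb E}$ for the average over $N$ i.i.d. training samples. Asymptotic notation refers to $d\to\infty$.

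**Superposition of features.** The input is $x_p=W_px$, where $W_p$ has unit columns $a_1,\dots,a_n\in\mathbb R^d$. Fix $C_0\ge1$ and $\chi\in(0,1/4)$. Fix a law $\nu$ on $(0,1]$ whose support contains $1$ and which satisfies $\nu((0,t])\le C_0t$ for all $t>0$. Let $\nu_a$ be its $a$-th moment, and let $\kappa=\nu_2/\nu_1$.

**Assumption 1.**

1. The $x_i$ are independent. Each is $0$ with probability $1-p_i$ and has law $\nu$ otherwise. With $k=\sum_ip_i$, we have $p_i\ge d^{-C_0}$ and $\log^2d\le k\le d^{\chi}$.
2. For $i\ne l$, $|\langle a_i,a_l\rangle|\le\mu:=C_0\sqrt{(\log d)/d}$. Moreover, $\|\sum_ip_ia_ia_i^\top\|\le C_0k/d$.

Binary and uniform magnitudes are both allowed. Equal frequencies $p_i=1-S$ give the i.i.d. setting of Cui et al. (2025). If $\max_ip_i=O(k/d)$, random unit columns satisfy part 2 with high probability for large $C_0$, by the standard net argument. For example, one may take $n=d^{10}$ and $k=d^{1/5}$.

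**Sparse autoencoders.** Center the input as $y=x_p-\hat{\mathbb E}x_p$. The SAE has a weight matrix $W_m$ with rows $w_1,\dots,w_m$ and an output bias $b$:
$$x_{m,j}=\mathrm{ReLU}\big(\langle w_j,y\rangle-\theta\|w_j\|\big),\qquad \tilde y=b+W_m^\top x_m. \tag{1}$$
Latent $j$ has *direction* $u_j=w_j/\|w_j\|$, *gain* $g_j=\|w_j\|^2$, and *normalized activation* $z_j=(\langle u_j,y\rangle-\theta)_+$. The loss is
$$\mathcal L_\lambda(W_m,b)=\hat{\mathbb E}\Big[\tfrac12\|y-\tilde y\|^2+\lambda\kappa\sum_j\|w_j\|\,x_{m,j}\Big]. \tag{2}$$

**Training.** We start from $b=0$ and independent $w_j$, uniform on the sphere of radius $\alpha$. We run full-batch gradient descent on $(W_m,b)$ with step size $\eta$, taking $\mathrm{ReLU}'(0)=0$. *Time* means $\eta$ times the number of steps. Throughout,
$$N=d^{C_1},\qquad \theta=\Theta\sqrt{(k\log d)/d},\qquad T\ge N,\qquad \eta\le T^{-3}, \tag{3}$$
and the run lasts until time $\eta^{-1/2}$. The large constants $C_1$ and $\Theta$, and $C_2$ below, depend only on $(C_0,\chi,\nu)$.

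Fix a target penalty $\lambda_0\in(0,1)$ and a constant integer $M$. The *$M$-stage schedule* begins with a warm-up at $\lambda=0$ for time $N$. It then uses $\lambda=1-a(1-\lambda_0)/M$ for time $T$, for $a=1,\dots,M$ in turn, and afterwards stays at $\lambda_0$. We call it *admissible* in either of two cases:

- all $p_i$ are equal and $M=1$, so the penalty is simply switched on;
- the $p_i$ are arbitrary and $M\ge1/\varepsilon_*$, where $\varepsilon_*:=\lambda_0^3/400$.

**Feature recovery.** Let $\delta=d^{-1/2}$. The *core* of feature $i$ is $\mathcal C_i=\{j:\|u_j-a_i\|\le\delta\}$, and its total gain is $G_i=\sum_{j\in\mathcal C_i}g_j$. A latent is *live* if $g_j>1/(md)$. The other latents have total gain at most $1/d$. We say that the SAE *fully recovers* the features if the following hold.

- **(a)** Every live latent lies in a core, and every core contains a live latent.
- **(b)** For all $i$ and $j\in\mathcal C_i$, we have $|z_j-x_i|\le2\theta$, and $z_j=0$ whenever $x_i=0$. This holds on every training sample, and on a fresh sample with probability at least $1-1/N$.
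- **(c)** $G_i=1-\lambda_0+o(1)$, uniformly in $i$.

After discarding negligible latents and merging duplicates, the normalized code thus equals $x$ up to a permutation and an entrywise error $2\theta=o(1)$.

## 4 Theoretical Results

Section 4.1 shows how training fails without warm-up. Section 4.2 gives the main theorem, and Section 4.3 presents its two components. Assumption 1 and (3) hold throughout. The proofs are in Appendix A.

### 4.1 Training Fails without Warm-Up

**Theorem 1 (Failure at every polynomial width).** *Let $m\le d^C$ for any constant $C$, and let $\alpha\le1/(2mN)$. Suppose that $\lambda\in[\lambda_0,1]$ at every step. With probability $1-o(1)$, each latent initially fires on only $O(1)$ training samples, and throughout the run*
$$\max_{i,j}|\langle u_j,a_i\rangle|=O\big(\sqrt{(\log d)/d}\big),\qquad \max_jg_j\le2\alpha^2.$$

A random latent responds too weakly to pay its penalty, so the gradient pushes it away from the few samples that activate it. The theorem also shows that a random SAE of polynomial width contains no feature detectors. Training has to create them.

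### 4.2 Full Recovery by Gradient Descent

**Theorem 2 (Main theorem).** *Fix any $\lambda_0\in(0,1)$ and an admissible schedule. Let $d^{C_2}\le m\le e^d$, $\alpha\le e^{-N^2}$ and $T\ge3N\log(1/\alpha)$. With probability $1-o(1)$ over the data and the initialization, the SAE fully recovers the features at every step from time $N+MT$ to the end of the run.*

*If the rows are rescaled to norm $\alpha$ after each warm-up step, the same holds for all $\alpha\le m^{-C_3}$, where the constant $C_3$ also depends on $\lambda_0$.*

Taking $\alpha=e^{-N^2}$, $T=3N^3$ and $\eta=T^{-3}$ gives recovery in polynomially many steps of unmodified gradient descent. The rescaled variant needs only a polynomially small initialization when the width is polynomial. Neither variant prunes or resamples latents.

The theorem also determines the extent of the two effects described by Cui et al. (2025). No activation above $2\theta$ vanishes. The familiar $\ell_1$ shrinkage appears as the single factor $1-\lambda_0$, which is the same for frequent and rare features. Their examples are consistent with this, since they have no threshold and have interference of constant size.

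### 4.3 Why Warm-Up Is a Remedy

#### 4.3.1 From Memorized Examples to Features

**Theorem 3 (Discovery).** *Let $m\ge d^{C_2}$. With probability $1-o(1)$ the following holds. If $\sum_jg_j\le N^{-2}$ throughout the warm-up, with or without rescaling, then every core is nonempty when the warm-up ends.*

For each feature $i$, some latent initially fires on a constant number of samples, all of which contain $i$. Gradient descent adds these samples to its weight vector. Their common feature accumulates faster than their other features, so it crosses the threshold first. The latent then fires on a constant fraction of all samples containing $i$, and averaging over them removes everything else.

#### 4.3.2 From Features to Monosemantic Latents

Theorem 3 says nothing about the other latents. The next result allows them to point anywhere.

**Theorem 4 (Selection).** *With probability $1-o(1)$ over the data, the following holds for every $m$. Begin the $M$ penalized stages of an admissible schedule at any state with*
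$$\|b\|\le1/d,\qquad \min_iG_i\ge g_->0,\qquad \max_jg_j\le g_+:=\frac{g_-^{\,1-\varepsilon_*}}{m\,d^{\,2+10/\lambda_0}}.$$
*If $T\ge N\log(1/g_-)$, then the SAE fully recovers the features from the end of stage $M$ to the end of the run.*

The key estimate holds on the whole sphere. Write $c_l=\langle u,a_l\rangle$. The growth rate of a latent with direction $u$ is at most a constant multiple of
$$\sum_{l:\;c_l\ge1/(k\log d)}p_l\,c_l\big((1-G_l)c_l-\lambda+o(1)\big).$$
Once $1-G_l$ is close to $\lambda$, the $l$-th term is negative unless $u$ is close to $a_l$. This sign does not depend on $p_l$, which is why a staged schedule handles arbitrary frequencies.

## 5 Conclusion

Gradient descent from random initialization can train an SAE to recover all superposed features, far from the limit of one active feature. In our setting, the penalty schedule decides between recovering every feature and recovering none. Warm-up lets the latents discover features, and the penalty then keeps mixtures negligible. The results are asymptotic and we report no experiments. Appendix B discusses their scope.

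## Appendix A Proofs

### A.1 The Training Set and the Gradient

**Constants.** First choose a large integer $C_1$. Then set
$$L=4C_1+1,\qquad \varepsilon=\frac1{20L},\qquad R=\frac{84L(L+1)}{\varepsilon}.$$
Next choose $\Theta$ large, and put $C_2=4R\Theta^2/\nu_2+2$. Implicit constants may depend on all fixed parameters. They are uniform over features, latents, samples and steps. For vectors, $O(\cdot)$ and $o(\cdot)$ bound the norm.

Let $\sigma=\sqrt{k/d}$ and $\zeta=\sqrt{(\log d)/k}$. Assumption 1 gives $p_i\le C_0\sigma^2$, $n\le d^{C_0+1}$ and $\zeta\log k=o(1)$. Also $\sigma=o(\theta)$. Since $\chi<1/4$,
$$\begin{gathered}\mu k^2\log^2d,\quad \theta k\log d,\quad \sigma^2k^2\log^2d\ \text{ are } o(1),\\ \theta^2\sqrt k,\quad \sigma\sqrt\theta,\quad \sigma^2k\log d\ \text{ are } o(\delta).\end{gathered} \tag{4}$$

**Conditional averages.** Let $S$ denote the support of $x$, and let $\mathbf 1_i=\mathbf 1\{x_i>0\}$. Define
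$$\hat{\mathbb E}_if=\hat{\mathbb E}[\mathbf 1_if]/p_i,\qquad \|f\|_i^2=\hat{\mathbb E}_if^2,\qquad x^{(i)}=x-\hat{\mathbb E}x-x_i\mathbf e_i.$$
For $\gamma\in[0,1]^n$, put
$$y_\gamma=\sum_l\gamma_l(x_l-\hat{\mathbb E}x_l)a_l,\qquad y_\gamma^{(i)}=y_\gamma-\gamma_ix_ia_i.$$
We omit $\gamma$ when all its entries are $1$. Subscripts $s,t$ index training samples. The *anchors* $\mathcal A_i$ are the first $R$ samples with $x_i\ge1/2$.

**Lemma 1 (Training set).** *With probability $1-o(1)$, the following hold.*

**(G1)** *Every sample has $|S|\le2k$, $\|x\|^2=(1+O(\zeta))k\nu_2$, and $|\langle a_i,y^{(i)}\rangle|\le\theta/20$ for all $i$. A fresh sample has these properties with probability at least $1-1/N$.*

**(G2)** *For all $l\ne i$, $a\in\{0,1,2\}$ and intervals $J\subset(0,1]$,*
$$\hat{\mathbb E}_ix_i^a=\nu_a+O(1/d),\qquad \hat{\mathbb E}_i\mathbf 1\{x_i\in J\}=\nu(J)+O(1/d),\qquad \hat{\mathbb E}_i\mathbf 1_l\le2p_l,$$
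$$\big|\hat{\mathbb E}_i[x_i^a(x_l-\hat{\mathbb E}x_l)]\big|\le p_l/d,\qquad \hat{\mathbb E}_i\big[x^{(i)}x^{(i)\top}\big]\preceq2\,\mathrm{diag}(p).$$

**(G3)** *For $s\ne t$, $|S_s\cap S_t|\le L$. All anchors exist, and $\sum_{s\in\mathcal A_i}|(S_s\cap S_t)\setminus\{i\}|\le L$ for every $i$ and $t\notin\mathcal A_i$.*

*Proof.* Consider the empirical averages of products of at most three factors $x_l$ or $\mathbf 1_l$, and the empirical distribution functions of the $x_l$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, all are within $N^{-1/3}$ of their expectations with probability $1-o(1)$. The population version of the matrix in (G2) is diagonal, with entries at most $p_l$. Taking $C_1$ so large that $N^{-1/3}\le p_{\min}^2/(nd^2)$ gives (G2) and the existence of the anchors.

The first two claims of (G1) follow from the Chernoff and Bernstein inequalities. For the third, consider
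$$\sum_{l\ne i}\langle a_i,a_l\rangle(x_l-\mathbb Ex_l).$$
Its summands are independent and bounded by $\mu$, and its variance is at most $C_0\sigma^2$. By Bernstein's inequality, it is $O(\sigma\sqrt{\log d}+\mu\log d)=O(\sigma\sqrt{\log d})$ except with probability $N^{-3}$. It differs from $\langle a_i,y^{(i)}\rangle$ by $O(\sigma^2)$. Take $\Theta$ large and apply a union bound.

For (G3), $|S_s\cap S_t|$ is a sum of independent Bernoulli variables with mean $O(k^2/d)\le d^{-1/2}$. The same holds for the anchor sum, after conditioning on the $i$-th coordinates of all samples and on $S_t$ with $|S_t|\le2k$. Such a sum exceeds $L$ with probability at most $d^{-L/2}=o(N^{-2})$. A union bound finishes the proof. ∎

We work on this event from now on. If $\|v\|_1,\|v'\|_1\le4k$, incoherence gives $\langle W_pv,W_pv'\rangle=\langle v,v'\rangle+o(1)$. Centering changes inner products between samples by $O(k\sigma^2)=o(1)$. Hence, for $s\ne t$,
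$$\begin{gathered}\|y\|^2=(1+O(\zeta))k\nu_2,\qquad \|y_\gamma\|\le2\sqrt k,\qquad -o(1)\le\langle y_s,y_t\rangle\le L+o(1),\\ \langle y_s^{(i)},y_t\rangle\le|(S_s\cap S_t)\setminus\{i\}|+o(1).\end{gathered} \tag{5}$$
By (G2), Assumption 1 and Cauchy–Schwarz, for all vectors $v$, scalars $\beta_0,\beta_1$ and scalar functions $f$,
$$\begin{gathered}\big\|\langle v,y_\gamma^{(i)}\rangle\big\|_i=O(\sigma\|v\|),\\ \hat{\mathbb E}_i\big[(\beta_0+\beta_1x_i+f)\,y_\gamma^{(i)}\big]=O\big((|\beta_0|+|\beta_1|)\sigma^2+\sigma\|f\|_i\big).\end{gathered} \tag{6}$$

**The gradient.** Let $r=y-\tilde y$. For a unit vector $u$, write
$$h=\langle u,y\rangle,\qquad I=\mathbf 1\{h>\theta\},\qquad z=(h-\theta)_+,\qquad q=\langle u,r\rangle.$$
A superscript $+$ denotes the next iterate, and $\Delta$ denotes a one-step increment. Differentiating (2) gives $b^+=b+\eta\hat{\mathbb E}r$ and $w_j^+=w_j+\eta\|w_j\|V(u_j)$, where
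$$V(u)=\hat{\mathbb E}\big[z(r-\lambda\kappa u)+I(q-\lambda\kappa)(y-\theta u)\big]. \tag{7}$$
Note that $\langle u,V\rangle=2H$, where $H(u):=\hat{\mathbb E}[z(q-\lambda\kappa)]$. Whenever $\|r\|=O(\sqrt k)$ on all samples, we have $V=O(k)$ and
$$g^+=g\big(1+4\eta H+O(\eta^2k^2)\big),\qquad u^+=u+\eta\big(V-\langle u,V\rangle u\big)+O(\eta^2k^2). \tag{8}$$
By (3), $\eta^2k^2=o(\eta p_{\min}\delta^2)$, and the sum of $\eta^2k^2$ over the whole run is $o(1/d)$.

Finally, $b^+=(1-\eta)b-\eta\sum_jg_j\hat{\mathbb E}[z_j]u_j$. Starting from $b=0$, it follows that
$$\|b\|=O(\sqrt k/N^2)\quad\text{and}\quad\|r-y\|=O(\sqrt k/N^2)\qquad\text{as long as }\textstyle\sum_jg_j\le N^{-2}. \tag{9}$$

### A.2 Proofs Related to Section 4.1

*Proof of Theorem 1.* Let $u_0$ be an initial direction, and let $J=\{s:\langle u_0,y_s\rangle>\theta/2\}$. For constant $R'$, any sum of $R'$ distinct samples has squared norm at most $2R'k$, by (5). The spherical tail bound gives
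$$\Pr(|J|\ge R')\le N^{R'}d^{-R'\Theta^2/16}\le d^{-R'}.$$
By union bounds, with probability $1-o(1)$ every latent has $|J|=O(1)$, $\max_s|\langle u_0,y_s\rangle|=O(\theta)$ and $\max_i|\langle u_0,a_i\rangle|=O(\theta/\sqrt k)$.

Let $u_*$ be the normalization of
$$u_0-\sum_{s\in J}\frac{\langle u_0,y_s\rangle}{\|y_s\|^2}\,y_s.$$
By (5), $\|u_*-u_0\|=O(\theta/\sqrt k)$ and $\langle u_*,y\rangle\le0.6\theta$ on every training sample.

We show by induction that every latent satisfies $g\le2\alpha^2$ and $\|u-u_*\|^2\le\|u_0-u_*\|^2+1/d$. Under this hypothesis (9) holds, and every firing sample has $z,q=O(\theta)$. Hence $H\le0$.

Put $\varrho=u_*-\langle u_*,u\rangle u$. On a firing sample, $\langle\varrho,y\rangle\le-\theta/3$. Its contribution to $\langle\varrho,V\rangle$ is therefore
$$(z+q-\lambda\kappa)\langle\varrho,y\rangle+z\langle\varrho,r-y\rangle>0.$$
By (8), each step increases $\log g$ and $\|u-u_*\|^2$ by at most $O(\eta^2k^2)$. This closes the induction. The theorem follows because $\theta/\sqrt k=\Theta\sqrt{(\log d)/d}$. ∎

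### A.3 Proofs Related to Section 4.2

*Proof of Theorem 2, given Theorems 3 and 4.* While (9) applies, each step multiplies each gain by $1+O(\eta k)$. By induction, all gains during the warm-up are $\alpha^2e^{O(kN)}$, and their sum is at most $N^{-2}$. By Theorem 3, every core is nonempty at the end of the warm-up.

Apply Theorem 4 with $g_-=\alpha^2e^{-CkN}\ge\alpha^3$, for a large constant $C$. The bound on $b$ follows from (9). The bound on the gains holds because
$$\frac{\max_jg_j}{g_-^{\,1-\varepsilon_*}}\le\alpha^{2\varepsilon_*}e^{2CkN}\le e^{-d}d^{-2-10/\lambda_0}.$$
With rescaling, all gains equal $\alpha^2$ during the warm-up. The same argument works with $g_-=\alpha^2$ once $C_3$ is large. ∎

### A.4 Proofs Related to Section 4.3

#### A.4.1 One Step of the Coupled Dynamics

The cores are disjoint by incoherence. If $j\in\mathcal C_i$, then $|\langle u_j,y\rangle-x_i|\le\theta/20+2\sqrt k\,\delta\le\theta/10$ on every sample satisfying (G1). Thus
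$$z_j=0\ \text{ if }x_i=0,\qquad |z_j-x_i|\le2\theta. \tag{10}$$

For $j\in\mathcal C_i$, write $\xi_j=u_j-a_i$. Set
$$D_i=\sum_{j\in\mathcal C_i}g_j\xi_j,\qquad \gamma_i=1-G_i,\qquad \eta_i=\eta p_i\nu_2.$$
For $\lambda\in\{0\}\cup[\lambda_0,1]$, call a state *regular* if:

- **(R1)** every latent outside the cores has gain at most $1/(md)$;
- **(R2)** $\gamma_i\ge0.8\max(\lambda,\lambda_0)$ for all $i$;
- **(R3)** $\|D_i\|\le\lambda_0\delta/10$ for all $i$;
- **(R4)** $\|\hat{\mathbb E}r\|\le\delta/\log d$.

**Lemma 2 (Residual).** *In a regular state, $\rho:=r-y_\gamma$ is $O(\theta\sqrt k)=o(1)$ on every training sample, and*
$$\hat{\mathbb E}_i[x_i\rho]=-\nu_2D_i+o(1)\,a_i+o(\delta).$$

*Proof.* By (10),
$$F_l:=\sum_{j\in\mathcal C_l}g_jz_ju_j-G_lx_la_l=x_lD_l+\mathbf 1_l(\phi_la_l+\psi_l),$$
where $|\phi_l|\le2\theta$ and $\|\psi_l\|\le2\theta\delta$. The latents outside the cores contribute at most $2\sqrt k/d=o(\delta)$ to $\tilde y$. Centering $r$ and using (R4), we get
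$$\rho=-\sum_l(F_l-\hat{\mathbb E}F_l)+o(\delta).$$
On each sample at most $2k$ of the $F_l$ are nonzero. By incoherence their sum is $O(k\delta+\theta\sqrt k)=O(\theta\sqrt k)$. This proves the first claim.

For the second, the term $l=i$ contributes $-\nu_2D_i+O(\theta)a_i+o(\delta)$. For $l\ne i$ we use (G2):

- The terms $x_lD_l$ contribute $O(k\delta/d)$ in total.
- The terms $\psi_l$ contribute $O(k\theta\delta)$.
- The terms $\phi_l$ contribute $\sum_lt_lp_la_l$ with $t_l=O(\theta)$. This is $O(\sigma\theta\sqrt k)$, because $\|W_p\,\mathrm{diag}(\sqrt p)\|=O(\sigma)$.

All three are $o(\delta)$ by (4). ∎

Let $V_i$ be the part of (7) that comes from samples with $x_i>0$.

**Lemma 3 (Gradient near a feature).** *In a regular state, let $e=\|u-a_i\|\le1/10$ and $c=\langle u,a_i\rangle$. Then*
$$V_i(u)=p_i\nu_2\big[(2\gamma_ic-\lambda+o(1))a_i-(\lambda c+o(1))u-cD_i+o(\delta+e)\big].$$

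*Proof.* Write $z=cx_i+z'$ and $q=\gamma_icx_i+q'$. By (6) and Lemma 2, $\|z'\|_i=O(\theta)$ and $\|q'\|_i=O(\theta\sqrt k)$.

If $I=0$, then $cx_i=|z'|$, and also $x_i\le2\theta+2\sqrt k\,e$ by (G1). Using (G2) and the bound on $\nu$ near zero,
$$\hat{\mathbb E}_i[(1-I)x_i]=O(\theta),\qquad \|1-I\|_i^2=O(\theta+\sqrt k\,e).$$

We evaluate the parts of (7). First, $r=\gamma_ix_ia_i+y_\gamma^{(i)}+\rho$. We have $\hat{\mathbb E}_i[zy_\gamma^{(i)}]=O(\sigma\theta)$ and $\hat{\mathbb E}_i[z'\rho]=O(\theta^2\sqrt k)$. Lemma 2 then gives
$$\hat{\mathbb E}_i[zr]=(\gamma_ic\nu_2+o(1))a_i-c\nu_2D_i+o(\delta).$$

Second, $I(q-\lambda\kappa)=\gamma_icx_i-\lambda\kappa+f$, where $\|f\|_i=O(\theta\sqrt k+\sqrt\theta+k^{1/4}\sqrt e)$. By (4), $\sigma\|f\|_i=o(\delta+\sqrt{\delta e})=o(\delta+e)$. Using (6) and $\kappa\nu_1=\nu_2$,
$$\hat{\mathbb E}_i[I(q-\lambda\kappa)y]=\nu_2(\gamma_ic-\lambda+o(1))a_i+o(\delta+e).$$

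The remaining part is $-(\lambda\kappa\hat{\mathbb E}_iz+O(\theta))u=-\nu_2(\lambda c+o(1))u$. Add the three parts. ∎

The next lemma applies to every direction. For a unit vector $u$, put
$$c_l=\langle u,a_l\rangle,\qquad \tau=\frac1{k\log d},\qquad B=\{l:c_l\ge\tau\}.$$

**Lemma 4 (One feature at a time).** *We have $\sum_{l\in B}c_l^2\le1+o(1)$. In a regular state, for $f\in\{z,Ih\}$, $A\in[1,3]$ and $A'\in[\lambda_0/2,1]$,*
$$\hat{\mathbb E}\big[f\,(Aq_+-A'\kappa)\big]\le\nu_2\sum_{l\in B}p_lc_l\big(A\gamma_lc_l-A'+o(1)\big).$$
*If $i\in B$, this also holds with the factor $1-\mathbf 1_i$ inserted on the left and the term $l=i$ omitted on the right.*

*Proof.* We have $|B|^2\tau^2\le\|\sum_{l\in B}a_l\|^2\le|B|+\mu|B|^2$. Since $\mu=o(\tau^2)$, it follows that $|B|\le2/\tau^2$. The Gram matrix of these columns has norm at most $1+\mu|B|=1+o(1)$, which proves the first claim.

On a sample with $S\cap B=\emptyset$, Lemma 2 gives
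$$q\le2k\tau+\Big\|\sum_l\gamma_l(\hat{\mathbb E}x_l)a_l\Big\|+\|\rho\|\le2k\tau+O(\sigma\sqrt k)+o(1)=o(1).$$
Such samples contribute a nonpositive amount. The remaining samples contribute
$$\sum_{l\in B}p_l\,\hat{\mathbb E}_l\big[\vartheta f(Aq_+-A'\kappa)\big],\qquad \vartheta=1/|S\cap B|.$$
For the restricted version, take $\vartheta=(1-\mathbf 1_i)/|S\cap B|$ and omit $l=i$.

In both cases, under $\hat{\mathbb E}_l$ we have $\vartheta=1$ unless another feature of $B$ is active. By (G2), that event has mass $O(|B|\sigma^2)=o(1)$. By (6), $\|f-c_lx_l\|_l=O(\theta)=o(c_l)$. Therefore
$$\|\vartheta f-c_lx_l\|_l=o(c_l),\qquad \|q_+-\gamma_lc_lx_l\|_l=o(1).$$
By Cauchy–Schwarz, the $l$-th expectation is $c_l(A\gamma_lc_l\nu_2-A'\kappa\nu_1+o(1))$. ∎

The *cap* of feature $i$ is the set of directions within distance $\lambda_0/10$ of $a_i$.

**Lemma 5 (One step).** *Consider a regular state.*

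**(a)** *A latent $j\in\mathcal C_i$ stays in $\mathcal C_i$, has $V(u_j)=O(p_i)$, and satisfies*
$$g_j^+=g_j\big(1+4\eta_i(\gamma_i-\lambda+o(1))\big),\qquad \xi_j^+=\xi_j-\eta_i\big[(2\gamma_i-\lambda)\xi_j+D_i+o(\delta)\big]. \tag{11}$$

**(b)** *Let $\lambda\ge\lambda_0$. A latent in the cap of $i$ at distance $e>\delta$ from $a_i$ satisfies*
$$(e^+)^2\le(1-\lambda_0\eta_i/2)e^2,\qquad g^+\le(1+5\eta_i)g.$$

**(c)** *Let $\lambda\ge\lambda_0$, and let $u$ lie outside all caps. If $\gamma_l\le\lambda+2\varepsilon_*$ for all $l$, then $H(u)\le0$. If $\lambda=\lambda_0$ and all $p_l$ equal $p$, then without that condition*
$$H(u)\le p\nu_2(1-\lambda_0)(1-2\varepsilon_*+o(1)).$$

*Proof.* (a) By (10), $V=V_i$. We have $a_i-cu_j=-\xi_j+O(\delta^2)$ and $\langle u_j,D_i\rangle=O(\delta^2)$. Lemma 3 and (8) give the bound on $V$ and both equations in (11). By (R2), $2\gamma_i-\lambda\ge\lambda_0/2$. With (R3),
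$$\|\xi_j^+\|\le(1-\lambda_0\eta_i/2)\delta+\eta_i(\lambda_0/10+o(1))\delta\le\delta.$$

(b) Let $\varrho=a_i-cu$. Then $c\ge0.99$ and $\langle\varrho,a_i\rangle=\|\varrho\|^2\in[0.99e^2,e^2]$. By (R2), $2\gamma_ic-\lambda\ge\lambda_0/2$. Lemma 3 and (R3) give
$$\langle\varrho,V_i\rangle\ge p_i\nu_2\lambda_0e^2/3.$$

Now consider a firing sample with $x_i=0$. By (G1), $\langle\varrho,y\rangle\in[-1.1h,-0.8h]$. By incoherence and Lemma 2, $\langle a_i,r\rangle=o(1)$, so $\langle\varrho,r\rangle=o(1)-cq$. The contribution of this sample to $\langle\varrho,V\rangle$ is
$$z\langle\varrho,r\rangle+(q-\lambda\kappa)\langle\varrho,y\rangle\ge h\,(\lambda\kappa/2-3q_+).$$
For $l\ne i$ we have $c_l\le\lambda_0/10+\mu$. The restricted form of Lemma 4, with $f=Ih$ and $(A,A')=(3,\lambda/2)$, shows that these contributions have a nonnegative sum. Since $e^2=2-2c$, equation (8) gives the first inequality.

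The restricted form with $f=z$ and $(A,A')=(1,\lambda)$ shows that the samples with $x_i=0$ contribute at most $0$ to $H$. Hence $H\le\langle u,V_i\rangle/2\le p_i\nu_2(1+o(1))$, which gives the second inequality.

(c) Lemma 4 gives
$$H\le\nu_2\sum_{l\in B}p_lc_l(\gamma_lc_l-\lambda+o(1)).$$
Outside the caps, $c_l\le1-\lambda_0^2/200=1-2\varepsilon_*/\lambda_0$. If $\gamma_l\le\lambda+2\varepsilon_*$, then $\gamma_lc_l\le\lambda(1-4\varepsilon_*^2/\lambda_0^2)$, so every term is negative.

For the last claim, note that
$$1-\lambda_0/c_l\le1-\lambda_0-2\varepsilon_*\le(1-\lambda_0)(1-2\varepsilon_*).$$
The same bound holds up to $o(1)$ when the numerator $\lambda_0$ is replaced by $\lambda_0-o(1)$. Multiply by $c_l^2$ and use $\sum_{l\in B}c_l^2\le1+o(1)$. ∎

#### A.4.2 Proof of Theorem 3

Call an initial direction $u_0$ a *seed* for feature $i$ if
$$\langle u_0,y_s\rangle\in[2\theta,3\theta]\ \ (s\in\mathcal A_i),\qquad |\langle u_0,y_t\rangle|\le\varepsilon\theta/4\ \ (t\notin\mathcal A_i),\qquad |\langle u_0,a_i\rangle|\le\varepsilon\theta/4.$$

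**Step 1: seeds exist.** Write $u_0=\Xi/\|\Xi\|$, where $\Xi$ has i.i.d. $\mathcal N(0,1/d)$ entries. Split $\Xi$ into its independent components $\Xi_\parallel$, in the span of the anchors, and $\Xi_\perp$.

By (5), the Gram matrix of the anchors is $k\nu_2(\mathrm{Id}+o(1))$. The Gaussian density formula shows that all $R$ anchor scores $\langle\Xi,y_s\rangle$ lie in $[2.2\theta,2.8\theta]$ with probability at least $d^{-4R\Theta^2/\nu_2}$. On this event, $\Xi_\parallel$ is a combination of the anchors with coefficients $O(\theta/k)$. Its norm and its inner products with all other samples are then $o(\theta)$.

Independently, with probability $1-o(1)$, we have $\|\Xi_\perp\|=1+o(1)$, and the inner products of $\Xi_\perp$ with $a_i$ and with all samples are at most $\varepsilon\theta/8$ in absolute value. This uses that $\Theta$ is large.

Each latent is therefore a seed for $i$ with probability at least $d^{1-C_2}$. All features have seeds except with probability $ne^{-d}$.

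The rest of the proof is deterministic. Fix a seed for $i$. By (9), during the warm-up
$$V=\hat{\mathbb E}[I(2h-\theta)y]-\theta\hat{\mathbb E}[Ih]\,u+O(k/N^2).$$
Its direction is thus $u=v/\|v\|$, where $v$ starts at $u_0$ and
$$\Delta v=\eta'\,\hat{\mathbb E}[fy]+O(\eta\|v\|k/N^2),\qquad f=I\big(2\langle v,y\rangle-\theta\|v\|\big)\ge0. \tag{12}$$
Here $\eta'=\eta/(1-\eta\theta\hat{\mathbb E}[Ih])\in[\eta,2\eta]$. Rescaling the rows does not affect this description.

**Step 2: the seed memorizes its anchors.** Define $\beta_s$ by $\Delta\beta_s=\eta'f_s/N$, starting from $0$, and let $P=\sum_s\beta_sx_{s,i}$. We follow the run up to and including the first state with $P\ge(1+\varepsilon)\theta$. We prove by induction that:

> $(\ast)$ A non-anchor fires only if it has $x_i\ge1/2$, and only at steps where $P\ge(1-\varepsilon)\theta$.

Suppose $(\ast)$ held at all earlier steps. One step changes $P$ by $o(\theta)$. Hence $\sum_s\beta_s\le2P\le3\theta$, and the total weight $\beta'$ of the non-anchors is at most $5\varepsilon\theta$. Moreover,
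$$v=u_0+\sum_s\beta_sy_s+O(k/N),\qquad \|v\|=1+o(1).$$

By (5), every anchor $s$ has fired at every step, and
$$\langle v,y_s\rangle-\theta\|v\|/2=\beta_s\|y_s\|^2+\theta K_s,\qquad 1\le K_s\le L':=3L+3.$$
Put $\pi_s=k\nu_2\beta_s/\theta$. Then
$$\Delta\pi_s=\frac{2\eta'k\nu_2}{N}\big((1+O(\zeta))\pi_s+K_s\big).$$
Let $\Sigma$ be the sum of $2\eta'k\nu_2/N$ over the earlier steps. Comparing with the two extreme linear recursions gives
$$\pi_s+1\ge e^{(1-O(\zeta))\Sigma},\qquad \pi_s\le L'e^{(1+O(\zeta))\Sigma}.$$
Since $\pi_s\le3k$, we get $\Sigma=O(\log k)$, and so $\zeta\Sigma=o(1)$. Thus $\pi_s\le2L'(\pi_{s'}+1)$ for any two anchors. Some anchor has $\beta_{s'}\le3\theta/R$, so every anchor has
$$\beta_s\le7L'\theta/R=\varepsilon\theta/(4L).$$

Let $t$ be a non-anchor that has not fired before. Write $\sum_s\beta_sy_s=Pa_i+\sum_s\beta_sy_s^{(i)}$. The seed condition, (5) and (G3) give
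$$\langle v,y_t\rangle\le Px_{t,i}+\varepsilon\theta/2+L\beta'+o(\theta),\qquad L\beta'\le\theta/4. \tag{13}$$
If $P<(1-\varepsilon)\theta$, then $\beta'=0$, and (13) is below $\theta\|v\|$. If $x_{t,i}<1/2$, then (13) is at most $0.9\theta$. This proves $(\ast)$.

The bound $\Sigma=O(\log k)$ shows that this phase ends by time $O(N(\log k)/k)=o(N)$. Its final vector $v_1$ satisfies
$$\|v_1\|=1+o(1),\qquad (1+\varepsilon/2)\theta\le\langle v_1,a_i\rangle\le2\theta,\qquad \langle v_1,y_t\rangle\le\theta/3\ \text{ if }x_{t,i}=0. \tag{14}$$
The second statement holds because $\langle v_1,a_i\rangle=\langle u_0,a_i\rangle+P+o(\theta)$. The third follows from (13).

**Step 3: the seed generalizes.** As long as only samples with $x_i>0$ fire, (12) gives $v=v_1+Qa_i+E$. Here $Q$ and $E$ start at zero, and
$$\Delta Q=\eta'p_i\hat{\mathbb E}_i[fx_i],\qquad \Delta E=\eta'p_i\hat{\mathbb E}_i[fy^{(i)}]+O(\eta\|v\|k/N^2).$$
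We show by induction that $\|E\|\le\sigma\theta(1+Q)\log^2d$ up to the first state with $Q\ge d$.

Under this hypothesis, $\|v\|=(1+o(1))\sqrt{1+Q^2}$. By (14) and (G1), a sample with $x_i=0$ has
$$\langle v,y\rangle\le\theta\big(1/3+Q/20+o(1+Q)\big)<\theta\|v\|,$$
so it does not fire. Also $\langle v,a_i\rangle\ge(1-o(1))((1+\varepsilon/2)\theta+Q)$. It follows that $c=\langle u,a_i\rangle\ge(1+\varepsilon/3)\theta$.

Consider the samples with $x_i\ge1-\varepsilon/8$ and $|\langle u,y^{(i)}\rangle|\le\varepsilon\theta/8$. By (G2), (6) and Chebyshev's inequality, their $\hat{\mathbb E}_i$-mass is at least $\nu([1-\varepsilon/8,1])-o(1)$, which is bounded away from zero. On them, $h\ge(1-\varepsilon/4)c>\theta$ and $f\ge\langle v,a_i\rangle/2$. Hence, for a constant $c_*>0$,
$$c_*\eta p_i(\theta+Q)\le\Delta Q\le\theta+Q, \tag{15}$$
where the upper bound follows from the small step size.

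Next, (6) gives $\|f-2\langle v,a_i\rangle x_i\|_i=O(\theta\|v\|)$. Applying (6) again, followed by (15),
$$\|\Delta E\|=O\big(\eta p_i\sigma\theta(1+Q)\big)=O(\sigma\theta)\Big(1+\frac1{\theta+Q}\Big)\Delta Q.$$
Summing gives $\|E\|=O(\sigma\theta(Q+\log d))$, which closes the induction.

By (15), $Q$ reaches $d$ within further time $O((\log d)/p_i)=o(N)$. At that point
$$\|u-a_i\|\le2\|v_1+E\|/Q=o(\delta).$$
Every warm-up state is regular, by the hypothesis on the gains and (9). Lemma 5(a) therefore keeps the seed in $\mathcal C_i$ until the warm-up ends. ∎

#### A.4.3 Proof of Theorem 4

Since $g_-\le mg_+$, we have $g_-\le d^{-2}$ and $mg_+\le d^{-2}$. The initial state is therefore regular.

We prove by induction that every state is regular, and that every latent entering a core does so with gain at most $1/(md)$. Assume this up to the present state. By Lemma 5(a), a latent enters a core at most once. So all entries together add gain at most $1/d$.

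**Step 1: gains of the cores.** Choose $\omega=o(1)$, with $\omega\ge1/\log d$, that is at least twice the $o(1)$ error in the gain equation of (11). Apart from entries, $G_i$ grows by a factor of at least $1+2\eta_i\omega$ when $G_i\le1-\lambda-\omega$. It decreases when $G_i\ge1-\lambda+\omega$. A single step changes it by $O(\eta)$, apart from entries, and $\lambda$ is nonincreasing. We conclude the following.

- We always have $G_i\le1-\lambda+2\omega$.
- $G_i$ never falls below the minimum of its current value and $1-\lambda-2\omega$.
- By the end of each stage, $G_i\ge1-\lambda-2\omega$, because $p_i\nu_2\omega T\ge\log(1/g_-)$.

**Step 2: latents outside the cores.** We first bound the total growth of a gain while its latent lies outside all caps.

Suppose $M\ge1/\varepsilon_*$. Step 1, applied to the previous stage, gives
$$\gamma_l\le\lambda+1/M+2\omega\le\lambda+2\varepsilon_*.$$
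In the first stage this holds simply because $\gamma_l\le1$. By Lemma 5(c) and (8), the gain grows by a factor of at most $2$.

Suppose instead that $M=1$ and the frequencies are equal. While $G_i\le1/\log d$, it grows by a factor of at least $1+4\eta_i(1-\lambda_0-o(1))$ per step. It then reaches $1-\lambda_0-2\varepsilon_*$ within $O((\log\log d)/\eta_i)$ further steps, and stays above this level. So the number $t_*$ of steps at which some $\gamma_l$ exceeds $\lambda_0+2\varepsilon_*$ satisfies
$$4\eta_i(1-\lambda_0)t_*\le(1+o(1))\log(1/g_-).$$
Use the second bound of Lemma 5(c) on these steps, and the first bound on all others. The gain grows by a factor of at most $2g_-^{-(1-\varepsilon_*)}$. This bound therefore holds for both kinds of schedule.

Once a latent is in the cap of $i$, Lemma 5(b) brings it into $\mathcal C_i$ within $2(\log d)/(\lambda_0\eta_i)$ steps. Meanwhile its gain grows by a factor of at most $d^{10/\lambda_0}$. Up to and including its entry into a core, every latent thus has gain at most
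$$2g_+\,g_-^{-(1-\varepsilon_*)}d^{10/\lambda_0}=\frac2{md^2}\le\frac1{md}.$$
This proves (R1) and the entry bound at the next state. Step 1 then extends to that state and gives (R2).

**Step 3: interaction within a core.** Sum (11) over the current members of $\mathcal C_i$, and use $G_i=1-\gamma_i$. Apart from entries,
$$D_i^+=\big(1+\eta_i(3(\gamma_i-\lambda)-1)\big)D_i+o(\eta_i\delta),\qquad G_i^+=\big(1+4\eta_i(\gamma_i-\lambda+o(1))\big)G_i.$$
Put $Z=\|D_i\|/G_i^{3/4}$. The exponent is chosen so that the terms in $\gamma_i-\lambda$ cancel. We always have $\|D_i\|\le Z\le\delta G_i^{1/4}$.

Let $G_*=\frac12(\lambda_0/20)^4$. If $G_i\le2G_*$, then $Z\le\lambda_0\delta/20$. If $G_i\ge G_*$, the two recursions give
$$Z^+\le(1-\eta_i)Z+o(\eta_i\delta),$$
and an entry of gain $g$ adds at most $O(g\delta)$ to this bound.

Every maximal interval of steps with $G_i\ge G_*$ begins with $G_i\le2G_*$. The entries add $O(\delta/d)$ in total. Hence $Z\le\lambda_0\delta/20+o(\delta)$ throughout, which proves (R3).

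**Step 4: the output bias.** Let $Y_j=w_j\hat{\mathbb E}x_{m,j}$. Since $\hat{\mathbb E}r=-b-\sum_jY_j$,
$$\hat{\mathbb E}r^+=(1-\eta)\hat{\mathbb E}r-\sum_j\Delta Y_j.$$
For $j\in\mathcal C_i$, Lemma 5(a) gives $\Delta w_j=O(\eta p_i\|w_j\|)$. Both before and after the step, the latent fires only when $x_i>0$. By (6),
$$\hat{\mathbb E}x_{m,j}=O(p_i\|w_j\|),\qquad \hat{\mathbb E}|\Delta x_{m,j}|=O(p_i\|\Delta w_j\|).$$
So $\Delta Y_j=O(\eta p_i^2g_j)$. Outside the cores, $V=O(k)$ gives $\Delta Y_j=O(\eta k^{3/2}g_j)$. Therefore
$$\sum_j\Delta Y_j=O\Big(\eta\sum_ip_i^2+\eta k^{3/2}/d\Big)=O(\eta k^2/d).$$
Initially $\hat{\mathbb E}r=O(1/d)$, so $\hat{\mathbb E}r=O(k^2/d)$ throughout. By (4), this proves (R4) and completes the induction.

**Step 5: conclusion.** From the end of stage $M$, Step 1 gives $|G_i-(1-\lambda_0)|\le2\omega$, which is property (c) of full recovery. Each core then contains a latent of gain at least $G_i/m>1/(md)$. Together with (R1), this is property (a). Property (b) follows from (10) and (G1). ∎

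## Appendix B Discussions of the Theoretical Framework

**Size of the resources.** The exponents in the width, sample size and number of steps are large, so Theorem 2 is not a prescription for practical hyperparameters. The large width is used only to supply seeds. We do not know whether width nearly linear in $n$ suffices from random initialization.

**Architecture and optimizer.** The weights are tied, as in Cui et al. (2025) and Chen et al. (2025). Each threshold is a fixed multiple of the row norm, and setting the hyperparameters uses $k$ and $\kappa$. Freely learned thresholds, untied decoders and minibatch optimizers are not covered.

**Data model.** The features are independent and the inputs are noiseless. Randomness of the data enters only through Lemma 1, whose conditions exclude hierarchical features, where absorption can occur. The range $k<\log^2d$ is not covered, and we do not claim that the exponent $1/4$ is optimal.
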